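# Rare Events with as Many Sub-Gaussian Constraints as Trials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We condition $n$ independent trials from a discrete distribution on the event that the sample means of $d$ jointly sub-Gaussian statistics lie in a closed convex set, where $d$ may be proportional to $n$. No independence among the statistics is assumed. Up to an arbitrarily small enlargement of the set, the exponential rate of this event is the minimum of the relative entropy plus a Gaussian term. For a ball, that term is given by a log-determinant. At tolerances where the minimum has a finite continuous limit, each conditioned relative frequency approaches that of a near minimizer. The near minimizers are asymptotically unique if quadratic forms in the statistics concentrate. The Gaussian term disappears when $d=o(n)$, while for every positive ratio $d/n$ there is an example in which the conditional weak law fails.

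---

The empirical case for relative entropy minimization goes back to Jaynes [1968]. If many trials are known to have satisfied a constraint, their relative frequencies should resemble the distribution that the procedure selects. Brown and Smith [1986] proved this for a fixed finite set of outcomes and a fixed convex information set with interior points.

The amount of information, however, often grows with the sample. Several hundred averages may be reported for a sample of several hundred cases. Keeping the sampling errors of all these averages within bounds is then exponentially unlikely, and this cost competes with the relative entropy. We determine the cost for convex constraints on sub-Gaussian statistics, and so identify the procedure that has a frequency interpretation in this regime.

## 1. Relative Entropy Minimization under Many Constraints

Let $p>0$ be a distribution on a finite set $\Omega$, and let $V^n$ be the empirical distribution of independent trials $X_1,\dots,X_n$ from $p$. Write $qg=\sum_x q(x)g(x)$ and $I(q,p)=\sum_x q(x)\ln(q(x)/p(x))$. For a vector of statistics $T:\Omega\to\mathbb R^d$, put

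$$\mu(q)=qT,\qquad M(q)=q(TT^\top),\qquad \Gamma(q)=M(q)-\mu(q)\mu(q)^\top .$$

The information set is $\{q\mid\mu(q)\in K\}$, where $K\subseteq\mathbb R^d$ is nonempty, closed and convex. Thus the information is that the sample mean $Z=\mu(V^n)$ lies in $K$. We assume throughout that, for a fixed $\alpha$,

$$d\le\alpha n,\qquad \sum_x p(x)e^{\langle v,T(x)\rangle}\le e^{|v|^2/2}\quad\text{for all }v\in\mathbb R^d. \tag{1}$$

Any sub-Gaussian vector takes this form after centering and scaling. We follow the frequency $V^nh$ of a function $h:\Omega\to[0,1]$, such as the indicator of a set of outcomes. All of $\Omega,p,T,K,h$ may vary with $n$, and the size of $\Omega$ is unrestricted.

For a random vector $U$ in $\mathbb R^d$, let $I(U)$ be the relative entropy of its law with respect to the standard normal law. Define the *confinement cost*

$$J_K(q)=\inf\Big\{\tfrac1n I(U)\ \Big|\ EU=0,\ \ \mu(q)+(\Gamma(q)/n)^{1/2}U\in K\text{ almost surely}\Big\}.$$

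This is the cost of keeping a Gaussian sampling error inside $K$ without moving its center. It is infinite when $\mu(q)\notin K$. The corrected procedure is to

$$\text{minimize }\ I(q,p)+J_K(q). \tag{2}$$

The conditional limit theorems of Van Campenhout and Cover [1981] and Csiszár [1984] keep the information set fixed. So do Chaintron, Conforti and Reygner [2024], who allow infinitely many constraints. Oikonomou and Grünwald [2016] give explicit sample sizes that suffice for concentration. The theory of nonlinear large deviations (Chatterjee and Dembo [2016], Eldan [2018], Austin [2019]) lets the constraint vary with $n$ under a low complexity condition, which for general $K$ corresponds here to $d=o(n)$. In all of these results relative entropy alone determines the answer.

Corrections resembling $J_K$ occur in other models. Barvinok and Hartigan [2010] attach a Gaussian determinant to maximum entropy counts of lattice points, evaluating it at the maximum entropy distribution. The closest idea is the reaction term of Thouless, Anderson and Palmer [1977], especially in the forms given by Opper and Winther [2001] and Subag [2018]. We know of no earlier result that determines such a term under a tail condition like (1) alone.

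## 2. Gaussian Approximation of the Sampling Error

We write $\|g\|_s$ for the norm in $L^s(p)$. For matrices, $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_{tr}$ are the operator, Hilbert–Schmidt and trace norms. The letter $G$ denotes a standard normal vector. Constants $C$ and terms $o(1)$ depend only on numerical parameters held fixed, such as $\alpha,L,R,A$. They never depend on $\Omega,p,T,K,h$. We often use the entropy inequality $qg\le I(q,p)+\ln (pe^g)$.

**Lemma 1:** We have $pe^{|T|^2/4}\le2^{d/2}$. If $I(q,p)\le R$, then:

(a) $|\mu(q)|^2\le2R$ and $\|M(q)\|\le4R+2$.

(b) For each $\varepsilon\in(0,1)$ there is a distribution $q'\le Ap$, with $A=A(R,\varepsilon)$, such that $|q-q'|_1$, $I(q',p)-I(q,p)$ and $|\mu(q)-\mu(q')|$ are at most $\varepsilon$, and $\|\Gamma(q)-\Gamma(q')\|_{tr}\le\varepsilon d+C$.

**Proof:** Put $v=G/\sqrt2$ in (1) and average over $G$ to get the first bound. Part (a) follows from the entropy inequality, using (1) and the first bound for the one-dimensional projections of $T$.

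For (b), let $q'$ be $q$ conditioned on $\{q\le Ap/2\}$. The discarded mass $\eta$ is at most $(R+1)/\ln(A/2)$. For large $A$ we have $q'\le Ap$ and $|q-q'|_1=2\eta$. The discarded terms of $I(q,p)$ are positive, so $I(q',p)\le I(q,p)+C\eta$. By (a) and the Cauchy–Schwarz inequality, $|\mu(q)-\mu(q')|\le C\sqrt\eta$.

Finally, $p\exp((|T|^2-2d)_+/4)\le2$, so $(|T|^2-2d)_+$ has bounded mean under $q$ and $q'$. Hence $\|M(q)-M(q')\|_{tr}\le\sum|q-q'|\,|T|^2\le4\eta d+C$. These constants do not depend on $A$, and the means are bounded. ■

Let $f:\mathbb R^d\to\mathbb R$ be concave and $L$-Lipschitz. For a vector $\mu$ and a positive semidefinite matrix $\Gamma$, put $\sigma=(\Gamma/n)^{1/2}$ and

$$\Psi_f(\mu,\Gamma)=\sup\{Ef(\mu+\sigma U)-I(U)/n\mid EU=0\},\qquad \Psi_f(q)=\Psi_f(\mu(q),\Gamma(q)).$$

We use two facts found in Brascamp and Lieb [1976]. Marginals of log-concave functions are log-concave (Prékopa's theorem). Also, if $U$ has a log-concave density with respect to $N(0,t\,\mathrm{Id})$, where $t\le1$, then

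$$\operatorname{Var}g(U)\le E|\nabla g(U)|^2\quad\text{for all locally Lipschitz }g. \tag{3}$$

Part (b) of the next lemma rests on the construction of Föllmer [1985]; see also Lehec [2013].

**Lemma 2:** (a) The supremum is attained by a $U$ satisfying (3). The function $\Psi_f$ is concave in $\mu$, and

$$|\Psi_f(\mu,\Gamma)-\Psi_f(\mu',\Gamma')|\le L|\mu-\mu'|+L(\|\Gamma-\Gamma'\|_{tr}/n)^{1/2}.$$

(b) Suppose also that $\|\Gamma\|\le A$ and that $f(z)+|z|^2/(2\tau)$ is convex for some fixed $\tau>0$. Let $W$ be a standard Brownian motion in $\mathbb R^d$. There is a martingale $(\theta_t)_{0\le t\le1}$ in its filtration, with $E\theta_t=0$ and $|\theta_t|\le2L$, such that

$$\operatorname{Var}g(\theta_t)\le\frac Cn E|\nabla g(\theta_t)|^2\quad\text{for all smooth }g. \tag{4}$$

Moreover, $Y=\mu+\int_0^1\Gamma\theta_t\,dt+\sigma W_1$ satisfies

$$\theta_1=\nabla f(Y)-E\nabla f(Y),\qquad \Psi_f(\mu,\Gamma)=Ef(Y)-\frac12\int_0^1E\langle\theta_t,\Gamma\theta_t\rangle\,dt.$$

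**Proof:** (a) For every vector $b$, the entropy inequality gives

$$\Psi_f(\mu,\Gamma)\le\tfrac1n\ln E\exp\big(nf(\mu+\sigma G)-\langle b,G\rangle\big).$$

The right side tends to infinity with $|b|$, so it has a minimizer $b$. Let $U$ have density proportional to $\exp(nf(\mu+\sigma u)-\langle b,u\rangle)$ with respect to the normal law. Then $EU=0$, equality is attained by $U$, and (3) holds. By Prékopa's theorem, $\Psi_f$ is a minimum of concave functions of $\mu$.

By (3), $EUU^\top\preceq\mathrm{Id}$, so $E|(\sigma-\sigma')U|\le\|\sigma-\sigma'\|_{HS}$. Use $U$ as a competitor for $(\mu',\Gamma')$ and apply the inequality $\|\Gamma^{1/2}-\Gamma'^{1/2}\|_{HS}^2\le\|\Gamma-\Gamma'\|_{tr}$ of Powers and Størmer [1970]. Exchanging the two pairs completes the estimate.

(b) Put $\lambda=E\nabla f(\mu+\sigma U)$. Integration by parts and $EU=0$ give $b=n\sigma\lambda$. Let $\tilde f(z)=f(z)-\langle\lambda,z-\mu\rangle$ and

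$$\psi_t(z)=\tfrac1n\ln E\exp\big(n\tilde f(z+\sqrt{1-t}\,\sigma G)\big).$$

This function is $2L$-Lipschitz. It is concave by Prékopa's theorem, and $\psi_t+|z|^2/(2\tau)$ is convex by Hölder's inequality. Hence $\nabla\psi_t$ is $(1/\tau)$-Lipschitz. Solve

$$dU_t=n\sigma\theta_t\,dt+dW_t,\qquad\theta_t=\nabla\psi_t(\mu+\sigma U_t),\qquad U_0=0.$$

By Girsanov's theorem, the law of this process is Wiener measure reweighted in proportion to $\exp(n\tilde f(\mu+\sigma U_1))$. Thus $U_1$ has the law of $U$, $Y=\mu+\sigma U_1$, and $I(U)=\frac12\int_0^1E|n\sigma\theta_t|^2dt$. Differentiating $\psi_t$ shows that $\theta_t$ is the conditional mean of $\nabla\tilde f(Y)$ at time $t$.

For $t>0$, the density of $U_t$ with respect to $N(0,t\,\mathrm{Id})$ is proportional to $\exp(n\psi_t(\mu+\sigma u))$, so $U_t$ satisfies (3). Since $\theta_t$ is a $(\|\sigma\|/\tau)$-Lipschitz function of $U_t$, we obtain (4). ■

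The next lemma takes the place of independence among the statistics. If each fixed average under a random distribution is nearly constant, then its whole second moment matrix is nearly constant.

**Lemma 3:** Let $r$ be a random nonnegative function on $\Omega$ with $Er=q$ and $\|r/p\|_2\le A$. If $\operatorname{Var}(rg)\le\eta\|g\|_2^2$ for all $g$, then

$$E\|M(r)-M(q)\|_{HS}^2\le Cd\sqrt\eta.$$

**Proof:** The kernel $k(x,y)=\operatorname{Cov}(r(x)/p(x),r(y)/p(y))$ defines a positive semidefinite operator on $L^2(p)$, with norm at most $\eta$ and trace at most $A^2$. So the norm of $k$ in $L^2(p\times p)$ is at most $A\sqrt\eta$. The expectation to be bounded equals

$$\sum_{x,y}p(x)p(y)k(x,y)\langle T(x),T(y)\rangle^2.$$

By (1), $E\langle T(X_1),T(X_2)\rangle^4\le CE|T(X_1)|^4\le Cd^2$. Apply the Cauchy–Schwarz inequality. ■

We can now show that moving the mean in a random direction satisfying (4) has the Gaussian cost.

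**Lemma 4:** Let $q\le Ap$ be a distribution, and put $\mu=\mu(q)$, $\Gamma=\Gamma(q)$. Let $\theta$ be a random vector satisfying (4), with $E\theta=0$ and $|\theta|\le2L$. Put $\ell(x)=\ln Ee^{\langle\theta,T(x)\rangle}$.

(a) We have $q\ell=\frac12E\langle\theta,\Gamma\theta\rangle+o(1)$.

(b) There are distributions $r_\theta$ with $\|r_\theta/p\|_2\le C$ such that

$$E|\mu(r_\theta)-\mu-\Gamma\theta|=o(1),\qquad E\|\Gamma(r_\theta)-\Gamma\|_{HS}=o(\sqrt n),\qquad E|r_\theta h-qh|=o(1),$$

$$EI(r_\theta,p)=I(q,p)+\tfrac12E\langle\theta,\Gamma\theta\rangle+o(1).$$

**Proof:** Put $q_\theta=q\exp(\langle\theta,T\rangle-\ell)$, so that $Eq_\theta=q$. Jensen's inequality gives $\ell\ge0$, and then (1) gives $\|q_\theta/p\|_4\le C$. The gradient of $q_\theta g$ in $\theta$ is $q_\theta(gT)$. By Hölder's inequality, its inner product with any unit vector is at most $C\|g\|_2$. Therefore (4) gives

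$$\operatorname{Var}(q_\theta g)\le C\|g\|_2^2/n. \tag{5}$$

Since $\|M(q)-\Gamma\|_{HS}=|\mu|^2\le C$, Lemma 3 gives $E\|M(q_\theta)-\Gamma\|_{HS}^2\le C\sqrt n$. The vector $\mu(q_\theta)-\mu-\Gamma\theta$ has mean zero, and its Jacobian in $\theta$ is $M(q_\theta)-\Gamma$. Applying (4) to each coordinate,

$$E|\mu(q_\theta)-\mu-\Gamma\theta|^2\le Cn^{-1/2}. \tag{6}$$

The same bounds hold for $s\theta$, uniformly in $0\le s\le1$. Let $\ell_s$ be the corresponding function. By (6) for $s\theta$,

$$\frac{d}{ds}\,q\ell_s=E\big\langle\theta,\ q(Te^{s\langle\theta,T\rangle-\ell_s})\big\rangle=sE\langle\theta,\Gamma\theta\rangle+O(n^{-1/4}).$$

Integration proves (a). Together with (6), it also gives

$$E\,q_\theta\ln(q_\theta/p)=I(q,p)+E\langle\theta,\mu(q_\theta)\rangle-q\ell=I(q,p)+\tfrac12E\langle\theta,\Gamma\theta\rangle+o(1).$$

It remains to normalize. Let $z$ be the total mass of $q_\theta$. By (5), $E|z-1|\le Cn^{-1/2}$. Put $r_\theta=q_\theta/z$ if $|z-1|\le1/2$, and $r_\theta=q$ otherwise. The quantities $|\mu(q_\theta)|$, $\|M(q_\theta)\|$, $q_\theta h$ and $|q_\theta\ln(q_\theta/p)|$ are bounded by $C$. So passing to $r_\theta$ changes $M$ by at most $C\sqrt d\,|z-1|$ in Hilbert–Schmidt norm, and changes the other three quantities by at most $C|z-1|$. This proves (b). ■

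**Lemma 5:** Let $X_1,\dots,X_j$, with $j\le n$, be possibly dependent outcomes, and let $r_i$ be the law of $X_i$ given its predecessors. Suppose that $\|r_i/p\|_2\le A$, and let $\Gamma$ be positive semidefinite with $\|\Gamma\|\le A$. For fixed $s\in(0,1]$, the $L^1$ Wasserstein distance between the law of $\frac1n\sum_{i\le j}(T(X_i)-\mu(r_i))$ and $N(0,j\Gamma/n^2)$ is at most

$$2\sqrt{\alpha s}+\frac1{n^{3/2}\sqrt s}\sum_{i\le j}E\|\Gamma(r_i)-\Gamma\|_{HS}+o(1).$$

**Proof:** We use Lindeberg's replacement method. Let $g$ be 1-Lipschitz and put $\bar g(z)=Eg(z+\sqrt{s/n}\,G)$, so that $|g-\bar g|\le\sqrt{\alpha s}$. Replace the increments $T(X_i)-\mu(r_i)$ by independent $N(0,\Gamma)$ vectors, starting from the last.

At step $i$, condition on the earlier outcomes and the later normal vectors. We must bound $E\bar g(z+\xi/n)-E\bar g(z+\zeta/n)$, where $z$ is fixed, $\xi$ is the centered value of $T$ under $r_i$, and $\zeta\sim N(0,\Gamma)$.

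Let $\rho_\xi,\rho_\zeta$ be the densities of $G+\xi/\sqrt{ns}$ and $G+\zeta/\sqrt{ns}$ with respect to the law of $G$. The difference is the covariance of $g(z+\sqrt{s/n}\,G)$ with $\rho_\xi(G)-\rho_\zeta(G)$. By (3), its absolute value is at most $\chi\sqrt{s/n}$, where

$$\chi^2=E(\rho_\xi(G)-\rho_\zeta(G))^2=E\big[e^{\langle\xi,\xi'\rangle/(ns)}-2e^{\langle\xi,\zeta\rangle/(ns)}+e^{\langle\zeta,\zeta'\rangle/(ns)}\big].$$

Here primes denote copies, and all four vectors are independent.

By (1) and the Cauchy–Schwarz inequality, each of these vectors has moment generating function at most $Ce^{C|v|^2}$. Using this bound twice,

$$Ee^{t\langle\xi,\xi'\rangle}\le CEe^{Ct^2|\xi'|^2}=CEe^{\sqrt{2C}\,t\langle G,\xi'\rangle}\le C^2Ee^{2C^2t^2|G|^2}.$$

The right side is bounded for $t=\pm2/\sqrt n$ and large $n$. The same holds for the other two inner products.

Expand the exponentials in $\chi^2$. The constant terms cancel, and the linear terms have mean zero. The quadratic terms sum to $\|\Gamma(r_i)-\Gamma\|_{HS}^2/(2n^2s^2)$. Since $|e^u-1-u-u^2/2|\le|u|^3e^{|u|}$, the remainder is at most $C(s\sqrt n)^{-3}$. Thus step $i$ costs at most

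$$\|\Gamma(r_i)-\Gamma\|_{HS}/(n^{3/2}\sqrt s)+Cn^{-5/4}/s.$$

Take expectations, sum over $i$, and take the supremum over $g$. ■

## 3. The Probability of the Information Set

We first treat constraints imposed through a penalty. The proof views a change of measure as a sequential control, in the manner of Dupuis and Ellis [1997].

**Theorem 1:** Assume (1). Let $f:\mathbb R^d\to\mathbb R$ be concave and $L$-Lipschitz, and let $\varphi:[0,1]\to\mathbb R$ be $L$-Lipschitz. Then

$$\frac1n\ln E\exp\big(nf(Z)+n\varphi(V^nh)\big)=\max_q\{\Psi_f(q)+\varphi(qh)-I(q,p)\}+o(1),$$

where the error tends to zero at a rate depending only on $\alpha$ and $L$.

**Proof:** Replacing $f$ by $\max_y\{f(y)-|z-y|^2/(2\tau)\}$ changes each side by at most $\tau L^2/2$. So we may suppose that Lemma 2(b) applies, and also that $f(0)=\varphi(0)=0$.

Let $\Phi$ be the maximum in the statement, and let $F=nf(Z)+n\varphi(V^nh)$, regarded as a function on $\Omega^n$. We use the variational formula

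$$\ln Ee^F=\max_Q\{QF-I(Q,p^n)\}, \tag{7}$$

whose maximizer is proportional to $p^ne^F$.

*Step 1: A coupling.* Fix $q\le Ap$, put $\mu=\mu(q)$ and $\Gamma=\Gamma(q)$, and take $\theta_t,Y$ from Lemma 2(b). Fix an integer $B$. Block $b$ consists of the indices with $(b-1)n/B<i\le bn/B$. For these indices, put $\theta^{(i)}=\theta_{(b-1)/B}$.

Suppose that $X_i$ is to be drawn from a distribution $r_i$ depending on $X_1,\dots,X_{i-1}$ and $\theta^{(i)}$, and that

$$\|r_i/p\|_2\le C,\qquad\frac1n\sum_iE\|\Gamma(r_i)-\Gamma\|_{HS}=o(\sqrt n),\qquad\frac1n\sum_iE|r_ih-qh|=o(1). \tag{8}$$

We construct the outcomes and $W$ together. Let $\mathcal G_b$ be generated by the first $b$ blocks of outcomes and by $W$ up to time $b/B$. Given $\mathcal G_{b-1}$, first draw the outcomes in block $b$, and let $S_b$ be the sum of $(T(X_i)-\mu(r_i))/n$ over that block.

Then draw the next piece of $W$ so that, conditionally on $\mathcal G_{b-1}$, it is Brownian and $\sigma(W_{b/B}-W_{(b-1)/B})$ is optimally coupled with $S_b$ in $L^1$. Optimal couplings can be chosen measurably (Villani [2009], Corollary 5.22). The resulting $W$ is a Brownian motion whose increments after time $b/B$ are independent of $\mathcal G_b$.

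Apply Lemma 5 conditionally to each block, use (8), and let $s$ be small. Rounding the block lengths costs $o(1)$, so $E|\sum_bS_b-\sigma W_1|=o(1)$. Since $\theta_t$ is a martingale,

$$\sum_bE|\theta_{b/B}-\theta_{(b-1)/B}|^2\le4L^2. \tag{9}$$

Hence replacing $\theta_t$ by its value at the start of the block costs $O(B^{-1/2})$ in the integrals of Lemma 2(b). Write $\approx$ for equality up to an error whose mean norm is $O(B^{-1/2})+o(1)$. We obtain

$$Z-Y\approx\frac1n\sum_iw_i,\qquad w_i=\mu(r_i)-\mu-\Gamma\theta^{(i)}, \tag{10}$$

$$\Psi_f(q)\approx Ef(Y)-\frac1{2n}\sum_iE\langle\theta^{(i)},\Gamma\theta^{(i)}\rangle. \tag{11}$$

The variables $h(X_i)-r_ih$ are bounded martingale differences, so (8) also gives $E\varphi(V^nh)=\varphi(qh)+o(1)$.

*Step 2: The lower bound.* Jensen's inequality gives $\Psi_f(q)\le f(\mu(q))\le L\sqrt{2I(q,p)}$. Taking $q=p$ and $U=G$ gives $\Phi\ge-L\sqrt\alpha-L$. So a maximizing $q$ has bounded relative entropy. By Lemmas 1(b) and 2(a), we may restrict attention to $q\le Ap$ at an arbitrarily small loss.

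Use Step 1 with $r_i=r_{\theta^{(i)}}$ from Lemma 4(b). That lemma gives (8) and $E|w_i|=o(1)$, so $Ef(Z)\approx Ef(Y)$. Let $Q$ be the resulting law of the outcomes. By the chain rule and convexity of relative entropy,

$$\frac1nI(Q,p^n)\le\frac1n\sum_iEI(r_i,p)=I(q,p)+\frac1{2n}\sum_iE\langle\theta^{(i)},\Gamma\theta^{(i)}\rangle+o(1).$$

Insert $Q$ in (7), use (11), and let $B$ be large. This gives $\frac1n\ln Ee^F\ge\Phi-o(1)$.

*Step 3: The upper bound for regular laws.* Let $Q$ be a law on $\Omega^n$ all of whose one-dimensional marginals equal $q\le Ap$. Suppose that its successive conditional laws $r_i$ satisfy (8). We claim that

$$\tfrac1n\big(QF-I(Q,p^n)\big)\le\Phi+o(1). \tag{12}$$

Use these $r_i$ in Step 1, so that the outcomes have law $Q$. Since $EZ=EY=\mu$, concavity of $f$ and (10) give

$$Ef(Z)-Ef(Y)\le E\langle\theta_1,Z-Y\rangle\approx\frac1n\sum_iE\langle\theta_1,w_i\rangle.$$

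For $i$ in block $b$, the vector $w_i$ is bounded and $\mathcal G_b$-measurable. We may therefore replace $\theta_1$ by $\theta_{b/B}$ exactly. By (9), we may then replace it by $\theta^{(i)}$ at a total cost $O(B^{-1/2})$.

Let $\ell$ be the function of Lemma 4 for $\theta^{(i)}$. The entropy inequality gives

$$\langle\theta^{(i)},\mu(r_i)\rangle-r_i\ell\le I(r_i,q)+\ln\big(q\,e^{\langle\theta^{(i)},T\rangle-\ell}\big).$$

The argument of the logarithm has mean one, so the logarithm has nonpositive mean. Using $Er_i=q$, $E\theta^{(i)}=0$ and Lemma 4(a), we find

$$E\langle\theta^{(i)},w_i\rangle\le EI(r_i,q)-\tfrac12E\langle\theta^{(i)},\Gamma\theta^{(i)}\rangle+o(1).$$

Also $\sum_iEI(r_i,q)=I(Q,p^n)-nI(q,p)$. Summing and using (11),

$$Ef(Z)-\tfrac1nI(Q,p^n)\le\Psi_f(q)-I(q,p)+O(B^{-1/2})+o(1).$$

Adding the term in $\varphi$ and letting $B$ be large proves (12).

*Step 4: Reduction to bounded conditional laws.* For $x\in\Omega^n$, put

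$$N(x)=\max_{\emptyset\ne S\subseteq\{1,\dots,n\}}\frac{|\sum_{i\in S}T(x_i)|}{\sqrt{n|S|}}.$$

Under $p^n$, each vector $|S|^{-1/2}\sum_{i\in S}T(X_i)$ satisfies (1). Lemma 1 therefore gives $p^ne^{nN^2/4}\le2^{n+d/2}$.

Fix $0<\varepsilon\le1/16$ and put $c=L+L^2/(2\varepsilon)$. If $x$ and $y$ differ in $k=k(x,y)$ places, then

$$|F(x)-F(y)|\le L\sqrt{nk}\,(N(x)+N(y))+Lk\le\varepsilon n(N(x)^2+N(y)^2)+ck.$$

Consequently the symmetric function

$$\tilde F(x)=\max_y\{F(y)-\varepsilon nN(y)^2-c\,k(x,y)\}$$

satisfies $|\tilde F-F|\le\varepsilon nN^2$. It changes by at most $c$ when one coordinate changes.

Let $Q_0$ and $Q$ be the laws proportional to $p^ne^F$ and $p^ne^{\tilde F}$. Both $|F|$ and $|\tilde F|$ are at most $n(N^2/8+C)$, with $C$ independent of $\varepsilon$. By Jensen's inequality, both normalizing constants are at least $e^{-Cn}$. The entropy inequality now gives

$$\tfrac n4\,Q(N^2)\le I(Q,p^n)+Cn\le\tfrac n8\,Q(N^2)+Cn.$$

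Thus $Q(N^2)\le C$, and likewise $Q_0(N^2)\le C$. Applying (7) to $F$ and to $\tilde F$,

$$\ln Ee^F\le Q_0\tilde F-I(Q_0,p^n)+C\varepsilon n\le QF-I(Q,p^n)+2C\varepsilon n, \tag{13}$$

with $C$ still independent of $\varepsilon$. The law $Q$ is exchangeable, and its conditional laws satisfy $r_i\le Ap$ with $A=e^c$.

*Step 5: Reduction to Step 3.* We condition on a few outcomes to remove correlations, a device used by Montanari [2008]. By exchangeability, $r_i$ is the law of $X_n$ given $X_1,\dots,X_{i-1}$. It is therefore a martingale, and $\sum_iE\|(r_{i+1}-r_i)/p\|_2^2\le A$. Choose $0\le k\le n^{1/4}$ such that

$$\Delta^2=E\big[\|(r_{k+2}-r_{k+1})/p\|_2^2\ \big|\ X_1,\dots,X_k\big]$$

has mean at most $An^{-1/4}$. Then $\Delta\le n^{-1/16}$ with probability $1-o(1)$.

Condition on $X_1,\dots,X_k$ and put $q=r_{k+1}$. The remaining outcomes are exchangeable with marginal $q$. For every $g$,

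$$\operatorname{Cov}(g(X_{k+1}),g(X_{k+2}))=E\big[g(X_{k+1})\,(r_{k+2}-q)g\big]\le\sqrt A\,\Delta\|g\|_2^2.$$

For $i>k$, the variable $r_ig$ is a conditional mean of the average of $g(X_i),\dots,g(X_n)$. Hence

$$\operatorname{Var}(r_ig)\le\Big(\frac A{n-i+1}+\sqrt A\,\Delta\Big)\|g\|_2^2. \tag{14}$$

Replace the first $k$ outcomes by fresh independent draws from $q$, and call the resulting conditional law $Q'$. All its marginals equal $q$. When $\Delta\le n^{-1/16}$, Lemma 3 and (14) give (8), so $Q'$ satisfies (12). In every case, $Q'F-I(Q',p^n)\le\ln Ee^F\le Cn$.

Now average over the conditioning. The replacement raises the relative entropy by at most $k\ln A$. It changes the mean of $F$ by at most $Lk(2\sqrt{Ad}+1)=o(n)$. Thus $Q$ itself satisfies (12). Since $\varepsilon$ is arbitrary, (13) completes the proof. ■

To pass from penalties to constraints, write $K^\delta$ for the closed $\delta$-neighborhood of a set $K$.

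**Lemma 6:** Fix $R,\delta>0$. Let $I(q,p)\le R$, and let $U$ satisfy (3), with $EU=0$ and $I(U)\le Rn$. Put $Y=\mu(q)+(\Gamma(q)/n)^{1/2}U$. If $E\operatorname{dist}(Y,K)\le\delta/4$, then $J_{K^\delta}(q)\le I(U)/n+o(1)$.

**Proof:** By (3) and Lemma 1(a), $\operatorname{dist}(Y,K)$ has variance $O(1/n)$. So the event $\operatorname{dist}(Y,K)\le\delta/2$ has probability $\pi=1-O(1/n)$. Let $U'$ be $U$ conditioned on this event. Then $I(U')\le(I(U)+\ln2)/\pi$ and $|EU'|\le\pi^{-1/2}$. Centering $U'$ lowers its relative entropy by $|EU'|^2/2$ and moves $Y$ by $O(n^{-1/2})$. The centered vector is therefore admissible for $J_{K^\delta}(q)$ when $n$ is large. ■

For a set $D$ of real numbers, put

$$H(K,D)=\inf\{I(q,p)+J_K(q)\mid qh\in D\}.$$

**Theorem 2:** Fix $\alpha,R,\delta,\varepsilon>0$ and assume (1). For all $n$ beyond a bound depending only on these four numbers, all nonempty closed convex $K$, and all nonempty $D\subseteq[0,1]$,

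$$P(Z\in K,\ V^nh\in D)\le\exp\big(-n(\min\{R,H(K^\delta,D^\delta)\}-\varepsilon)\big). \tag{15}$$

If $H(K,D)\le R$, then also

$$P(Z\in K^\delta,\ V^nh\in D^\delta)\ge\exp\big(-n(H(K,D)+\varepsilon)\big). \tag{16}$$

**Proof:** Apply Theorem 1 with $f=-L\operatorname{dist}(\cdot,K)$, $\varphi=-L\operatorname{dist}(\cdot,D)$ and $L=4(R+\varepsilon+1)/\delta$. This gives

$$P(Z\in K,\ V^nh\in D)\le e^{n(\Phi+o(1))}\le P(Z\in K^\delta,\ V^nh\in D^\delta)+e^{-nL\delta}.$$

Since $\Psi_f\ge-J_K$, we have $\Phi\ge-H(K,D)$, which proves (16). For (15) it suffices to show that

$$\Phi\le-\min\{R,H(K^\delta,D^\delta)\}+o(1). \tag{17}$$

Suppose that $\Phi>-R$. Take a maximizing $q$ and the vector $U$ of Lemma 2(a). With $Y$ as in Lemma 6,

$$I(q,p)+I(U)/n+LE\operatorname{dist}(Y,K)+L\operatorname{dist}(qh,D)=-\Phi<R.$$

So $qh\in D^\delta$, and Lemma 6 gives $I(q,p)+J_{K^\delta}(q)\le-\Phi+o(1)$. ■

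Suppose that $d=o(n)$. If $\mu(q)\in K$ and $I(q,p)\le R$, then Lemma 6 with $U=G$ gives $J_{K^\delta}(q)=o(1)$. Theorem 2 then reduces to the usual bounds of Sanov type, with relative entropy alone.

For a ball the correction can be computed at every ratio $d/n$.

**Corollary:** If $K$ is the ball with center $a$ and radius $\rho$, Theorem 2 remains true with $J_K$ and $J_{K^\delta}$ replaced by $J^\circ_\rho$ and $J^\circ_{\rho+\delta}$, where

$$J^\circ_\rho(q)=\sup_{\beta\ge0}\Big\{\frac1{2n}\ln\det(\mathrm{Id}+\beta\Gamma(q))-\frac\beta2\big(\rho^2-|\mu(q)-a|^2\big)\Big\}.$$

**Proof:** Write $\mu=\mu(q)$ and $\Gamma=\Gamma(q)$. If $U$ is admissible for $J_K(q)$, then $E\langle U,\Gamma U\rangle/n\le\rho^2-|\mu-a|^2$. The entropy inequality gives $I(U)+\frac\beta2E\langle U,\Gamma U\rangle\ge\frac12\ln\det(\mathrm{Id}+\beta\Gamma)$. Hence $J_K\ge J^\circ_\rho$, which gives the new form of (15).

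Conversely, suppose that $I(q,p)+J^\circ_\rho(q)\le R$. Then either $\Gamma=0$ and $\mu\in K$, or $|\mu-a|<\rho$. In both cases the supremum is attained at some $\beta$. Let $U\sim N(0,(\mathrm{Id}+\beta\Gamma)^{-1})$, which satisfies (3). The first order condition for $\beta$ gives $E|Y-a|^2\le\rho^2$ and $I(U)/n=J^\circ_\rho(q)$.

By (3), $E\operatorname{dist}(Y,K)=O(n^{-1/2})$. Lemma 6 gives $J_{K^{\delta/2}}(q)\le J^\circ_\rho(q)+o(1)$. Now apply (16) to $K^{\delta/2}$ with enlargement $\delta/2$. ■

At a strictly positive minimizer of $I+J^\circ_\rho$ with $|\mu-a|<\rho$ and $\Gamma\ne0$, the maximizing $\beta$ is unique. Differentiation then gives

$$q(x)\propto p(x)\exp\Big(\beta\langle a-\mu,T(x)\rangle-\frac\beta{2n}\big\langle T(x)-\mu,(\mathrm{Id}+\beta\Gamma)^{-1}(T(x)-\mu)\big\rangle\Big).$$

The first term is the familiar exponential tilt. The second discounts outcomes that contribute heavily to the sampling error.

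## 4. A Correspondence Property for the Corrected Procedure

Consider a sequence of problems satisfying (1). For a tolerance $t>0$, put

$$\Lambda=\{q\mid\mu(q)\in K^t\},\qquad H_n(t)=H(K^t,[0,1]).$$

Call $t$ *regular* if $H_n(s)$ has a finite limit $H(s)$ for all $s$ near $t$, and $H$ is continuous at $t$.

To see how often this holds, suppose that $P(Z\in K^{t_0})\ge e^{-Cn}$ for some $t_0\ge0$. By (15), $H_n(t)$ is bounded for each $t>t_0$ and large $n$. Each $H_n$ is nonincreasing. By Helly's theorem, every subsequence therefore has a further subsequence along which all but countably many $t>t_0$ are regular.

For a regular $t$, the near minimizers of (2) form the sets

$$\mathcal M_n(\eta)=\{q\mid I(q,p)+J_{K^{t+\eta}}(q)\le H(t)+\eta\}.$$

We say that *quadratic forms concentrate* if

$$\sup_{\|S\|\le1}E\big|\langle T(X_1),S\,T(X_1)\rangle-\operatorname{tr}(S\,\Gamma(p))\big|=o(n), \tag{18}$$

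where $S$ ranges over $d\times d$ matrices. Conditions of this kind are standard for sample covariance matrices (Bai and Zhou [2008]). Independent coordinates satisfy (18), since the quadratic forms then have variance $O(d)$.

**Theorem 3 (Weak Law):** Assume (1), let $t$ be regular, and let $h=h_n$ be any functions with values in $[0,1]$.

(a) For every $\eta>0$,

$$P\Big(\inf_{q\in\mathcal M_n(\eta)}|V^nh-qh|\ge\eta\ \Big|\ V^n\in\Lambda\Big)\to0$$

exponentially fast.

(b) Suppose also that (18) holds, and let $\nu^*_n$ minimize $I(q,p)+J_{K^t}(q)$ to within $o(1)$. Then for all $\varepsilon>0$,

$$\lim_{n\to\infty}P\big(|V^nh-\nu_n^*h|\ge\varepsilon\ \big|\ V^n\in\Lambda\big)=0.$$

**Proof:** (a) Apply (16) to $K^{t-\delta}$ and let $\delta$ be small. By regularity, $P(V^n\in\Lambda)\ge e^{-n(H(t)+o(1))}$.

Let $D$ be the set of points of $[0,1]$ at distance at least $\eta$ from $\{qh\mid q\in\mathcal M_n(\eta)\}$. We may suppose that $D$ is nonempty. No $q$ with $qh\in D^{\eta/2}$ lies in $\mathcal M_n(\eta)$, so $H(K^{t+\eta/2},D^{\eta/2})\ge H(t)+\eta$. By (15),

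$$P(V^n\in\Lambda,\ V^nh\in D)\le e^{-n(H(t)+\eta-o(1))}.$$

Dividing proves (a).

(b) For $q\le Ap$, condition (18) gives $\|\Gamma(q)-\Gamma(p)\|_{tr}=o(n)$. By Lemma 1(b), this extends uniformly to all $q$ with $I(q,p)\le R$, where $R=H(t)+1$. On this convex set, Lemma 2(a) shows that $\Psi_f(q)$ is within $o(1)$ of the concave function $\Psi_f(\mu(q),\Gamma(p))$.

Fix a small $\eta$. Use (17) with the set $K^{t+\eta}$, with $\delta=\eta$ and with $D=[0,1]$. For the corresponding $f=-L\operatorname{dist}(\cdot,K^{t+\eta})$, it gives

$$\max_q\{\Psi_f(q)-I(q,p)\}\le-H(t+2\eta)+o(1).$$

At any $q,q'\in\mathcal M_n(\eta)$, the expression in braces is at least $-H(t)-\eta$. Pinsker's inequality gives

$$I\big(\tfrac12(q+q'),p\big)\le\tfrac12I(q,p)+\tfrac12I(q',p)-\tfrac18|q-q'|_1^2.$$

Evaluating the expression in braces at the midpoint, we find

$$\tfrac18|q-q'|_1^2\le\eta+H(t)-H(t+2\eta)+o(1).$$

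By regularity, the diameter of $\mathcal M_n(\eta)$ is as small as we wish for small $\eta$ and large $n$. This set contains $\nu_n^*$ for large $n$, so (b) follows from (a). ■

Without (18) there may be no single limit, however small the ratio $d/n$.

**Proposition:** For every $\alpha>0$ there is a sequence of problems satisfying (1), with $d/n\to\alpha$ and with $K$ a ball of fixed radius centered at $\mu(p)$, for which $ph=1/2$ but

$$P(V^nh>0.6\mid Z\in K)\to\tfrac12,\qquad P(V^nh<0.4\mid Z\in K)\to\tfrac12.$$

**Proof:** Put $\kappa=\alpha/2$ and $k=\lfloor\kappa n\rfloor$. Let $p$ be uniform on $\{1,2\}\times\{-1,1\}^k$. Define $T(1,\xi)=(\xi,0)$ and $T(2,\xi)=(0,\xi)$ in $\mathbb R^{2k}$, so that (1) holds. Let $h$ be the indicator that the first entry is 1. Let $K$ have center $0$ and radius $\rho<0.1$. We use the Corollary with $\delta=\rho/2$.

Let $q_1$ be $p$ conditioned on $h=1$. Then $I(q_1,p)=\ln2$, $\mu(q_1)=0$, and $\Gamma(q_1)$ is a projection of rank $k$. So

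$$J^\circ_{\rho/2}(q_1)\le\sup_{\beta\ge0}\big\{\tfrac\kappa2\ln(1+\beta)-\beta\rho^2/8\big\}\le\kappa\ln(1/\rho)+c,$$

where $c$ depends only on $\kappa$. Hence $P(Z\in K)\ge\exp(-n(\kappa\ln(1/\rho)+c+1))$ for large $n$.

Now let $I(q,p)\le R=2\kappa\ln(1/\rho)$ and $qh\in[1/3,2/3]$. Every diagonal entry of $M(q)$ is at least $1/3$. Suppose that $S$ has zero diagonal and $\|S\|_{HS}=1$. By the Hanson–Wright inequality (Rudelson and Vershynin [2013]), $p\exp(c_0|\langle T,ST\rangle|)\le2$ for an absolute constant $c_0>0$. The entropy inequality then shows that the off-diagonal part of $M(q)$ has bounded Hilbert–Schmidt norm.

Thus $\Gamma(q)$ is within $O(\sqrt n)$ in trace norm of the diagonal of $M(q)$. On positive semidefinite matrices, $\ln\det(\mathrm{Id}+\beta\Gamma)$ is $\beta$-Lipschitz in that norm. Taking $\beta=3/\rho^2$,

$$J^\circ_{3\rho/2}(q)\ge J^\circ_{2\rho}(q)\ge2\kappa\ln(1/\rho)-6-o(1).$$

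Hence $P(Z\in K,\ 0.4\le V^nh\le0.6)\le\exp(-n(2\kappa\ln(1/\rho)-7))$ for large $n$. For small enough $\rho$, this is negligible compared with $P(Z\in K)$. The symmetry between the labels 1 and 2 gives the result. ■

In this example the prior lies in the interior of the information set, so relative entropy minimization leaves it unchanged. The trials nevertheless favor one of the two labels, because that leaves fewer large sampling errors to confine.

Under the hypotheses of Theorem 3(b), the correspondence property is restored, with (2) in place of relative entropy minimization. The functions $h_n$ there are arbitrary, and the trials remain exchangeable after conditioning. The conditional law of a single trial is therefore within $o(1)$ of $\nu_n^*$ in total variation. This is the counterpart, for many constraints, of the theorem of Van Campenhout and Cover [1981]. We make no claim for nonconvex sets, or for statistics such as indicators of many rare categories, which violate (1) when scaled to unit variance.

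## References

Austin, T., "The structure of low-complexity Gibbs measures on product spaces", *Annals of Probability*, Vol. 47, 2019.

Bai, Z. and W. Zhou, "Large sample covariance matrices without independence structures in columns", *Statistica Sinica*, Vol. 18, 2008.

Barvinok, A. and J. A. Hartigan, "Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes", *Advances in Applied Mathematics*, Vol. 45, 2010.

Brascamp, H. J. and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation", *Journal of Functional Analysis*, Vol. 22, 1976.

Brown, D. E. and R. L. Smith, "A weak law of large numbers for rare events", Technical Report 86-4, The University of Michigan, 1986.

Chaintron, L.-P., G. Conforti and J. Reygner, "Gibbs principle with infinitely many constraints: optimality conditions and stability", arXiv:2410.20858, 2024.

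Chatterjee, S. and A. Dembo, "Nonlinear large deviations", *Advances in Mathematics*, Vol. 299, 2016.

Csiszár, I., "Sanov property, generalized I-projection and a conditional limit theorem", *Annals of Probability*, Vol. 12, 1984.

Dupuis, P. and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, New York, 1997.

Eldan, R., "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations", *Geometric and Functional Analysis*, Vol. 28, 2018.

Föllmer, H., "An entropy approach to the time reversal of diffusion processes", in *Stochastic Differential Systems*, Springer, Berlin, 1985.

Jaynes, E. T., "Prior probabilities", *IEEE Transactions on Systems Science and Cybernetics*, SSC-4, 1968.

Lehec, J., "Representation formula for the entropy and functional inequalities", *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, Vol. 49, 2013.

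Montanari, A., "Estimating random variables from random sparse observations", *European Transactions on Telecommunications*, Vol. 19, 2008.

Oikonomou, K. N. and P. D. Grünwald, "Explicit bounds for entropy concentration under linear constraints", *IEEE Transactions on Information Theory*, Vol. 62, 2016.

Opper, M. and O. Winther, "Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling", *Physical Review E*, Vol. 64, 2001.

Powers, R. T. and E. Størmer, "Free states of the canonical anticommutation relations", *Communications in Mathematical Physics*, Vol. 16, 1970.

Rudelson, M. and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration", *Electronic Communications in Probability*, Vol. 18, 2013.

Subag, E., "Free energy landscapes in spherical spin glasses", arXiv:1804.10576, 2018.

Thouless, D. J., P. W. Anderson and R. G. Palmer, "Solution of 'Solvable model of a spin glass'", *Philosophical Magazine*, Vol. 35, 1977.

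Van Campenhout, J. and T. Cover, "Maximum entropy and conditional probability", *IEEE Transactions on Information Theory*, IT-27, 1981.

Villani, C., *Optimal Transport: Old and New*, Springer, Berlin, 2009.
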